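# An Area Law for Regression Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the sharp constant, how many rounds are needed to boost a weak learner of edge $\gamma$ into an accurate additive regressor. Plot the logarithm of the inverse fraction of discrepancies larger than $u$ against $\log(1/u)$. Up to lower order terms, such a curve can be guaranteed in $T$ rounds if and only if the area below it is at most $\kappa T$, for an explicit constant $\kappa=4\gamma^2+O(\gamma^4)$. It follows that the minimax squared error on large samples is $\exp(-(2+o(1))\sqrt{\kappa T})$, so the exponential rate of classification boosting has no counterpart for additive regressors. Fitting all $m$ examples to within $\varepsilon$ takes $(1+o(1))\log m\,\log(1/\varepsilon)/\kappa$ rounds. The upper bounds are attained by a stagewise algorithm whose potential is the lower envelope of a family of $\varepsilon$-insensitive exponential losses. The lower bounds hold even if all coefficients are refitted at the end. The same law gives the optimal rate of stochastic gradient descent on sharp convex functions.

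## 1. Introduction

This paper is about fitting real-valued targets with a weighted sum of weak hypotheses. We are given a training set $\{(\mathbf x_i,y_i)\}_{i=1}^m$ with distinct instances and targets $y_i\in[-1,1]$, and we seek an *additive* regressor
$$f(\mathbf x)=\lambda_0+\sum_{t=1}^T\lambda_th_t(\mathbf x)\tag{1}$$
whose discrepancies $\delta_i=f(\mathbf x_i)-y_i$ are small. The squared loss, the absolute loss, the $\varepsilon$-insensitive losses and all other symmetric losses of $f$ are determined by the function
$$\mathrm{Tail}(u)=\frac1m\,\bigl|\{i:|\delta_i|>u\}\bigr| .$$

Dekel, Shalev-Shwartz, and Singer (2005) obtain the hypotheses $h_t$ by *loss symmetrization*. Each example is split into two classification examples, with weights $q_i^+$ and $q_i^-$, which ask for a higher and for a lower prediction. Their additive update scores a hypothesis by $\sum_i(q_i^+-q_i^-)h(\mathbf x_i)$. In effect, each example reaches the weak learner with a binary label and a non-negative weight.

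This leads to the following game, for a fixed *edge* $\gamma\in(0,\frac12)$. On round $t$ the booster chooses labels $z_{t,i}\in\{\pm1\}$ and weights $w_{t,i}\ge0$. The weak learner answers with any $[-1,1]$-valued hypothesis satisfying
$$\sum_{i=1}^m w_{t,i}\,z_{t,i}\,h_t(\mathbf x_i)\;\ge\;2\gamma\sum_{i=1}^m w_{t,i}.\tag{2}$$
For a binary hypothesis this means a weighted error of at most $p=\frac12-\gamma$. After $T$ rounds the booster outputs a regressor of the form (1), whose coefficients may depend on everything it has seen. A booster *guarantees* a property if the property holds for every sample of size $m$ and every weak learner obeying Eq. (2).

For classification, the corresponding game was solved by Freund (1995). His analysis grew into the theory of drifting games (Schapire, 2001; Freund and Opper, 2002; Wang and Kohn, 2022), and Dekel et al. close their paper by proposing to combine that theory with loss symmetrization. The new difficulty in regression is that the steps $\lambda_t$ must range over many scales, while each step is shared by all examples. A large step disturbs the examples that are already fitted, and a small one abandons those that lag behind.

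To describe the solution, define
$$g(\theta)=-\log(\cosh\theta-2\gamma\sinh\theta)=-\log\bigl(pe^{\theta}+(1-p)e^{-\theta}\bigr).$$
This function is strictly concave, has $g(0)=0$ and $g'(0)=2\gamma$, and is positive exactly on $(0,\bar\theta)$, where $\bar\theta=\log\frac{1-p}{p}$. Its maximum, $-\frac12\log(1-4\gamma^2)$, is the optimal error exponent of boosting for classification. We show that regression is governed instead by its area on a logarithmic axis,
$$\kappa=\kappa(\gamma)=\int_0^{\bar\theta}g(\theta)\,\frac{d\theta}{\theta}=4\gamma^2+O(\gamma^4).\tag{3}$$

Call a non-increasing function $b:[0,D]\to[0,B]$ a *profile*, and say that $f$ *meets* it if $\mathrm{Tail}(e^{-s})\le e^{-b(s)}$ for all $s\in[0,D]$. Our main result, Theorem 6, is that the number of rounds needed to meet $b$ is, up to lower order terms,
$$\frac1\kappa\int_0^Db(s)\,ds .$$
Each round thus supplies $\kappa$ units of area, and the booster can only decide where to spend them. In particular, the best mean of $|\delta_i|^k$ that can be guaranteed on large samples is
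$$\exp\Bigl(-(1+o(1))\sqrt{2k\kappa T}\Bigr).$$
We also show that placing all but a fraction $\alpha$ of the examples within $\varepsilon$ of their targets takes
$$(1+o(1))\,\frac1\kappa\,\log\frac1\varepsilon\;\log\frac{\log(1/\varepsilon)}{\max\{\alpha,1/m\}}\tag{4}$$
rounds. Even for constant $\alpha$, the number of correct digits cannot grow linearly with $T$.

The closest earlier result is due to Duffy and Helmbold (2002). By minimizing a two-sided exponential loss in stages, they fit all examples in $O(\gamma^{-2}\log m\,\log(1/\varepsilon))$ rounds. Dekel et al. prove per-round progress and convergence, without a rate. We know of no earlier lower bound with the product form of Eq. (4). The bound inherited from classification is of order $\gamma^{-2}\log(1/\alpha)$.

The product is the price of additivity. If the targets are binned and binary hypotheses are decoded as an output code, then $O(\gamma^{-2}(\log\frac1\varepsilon+\log\frac1\alpha))$ rounds suffice (Schapire, 1997). Median boosting (Kégl, 2003; Hanneke et al., 2019) and level-set boosting (Globus-Harris et al., 2023) also leave the form (1), and they rest on different weak learning assumptions.

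Section 2 presents our algorithm and Section 3 chooses its step sizes. Section 4 proves a lower bound for a game with one example. Section 5 transfers that bound to boosting and states the matching rates. Section 6 applies the results to stochastic gradient descent, and Section 7 discusses their scope. Throughout, $\gamma$ is fixed, logarithms are natural, and $o(\cdot)$ terms are uniform over all profiles, losses and other parameters that satisfy the stated conditions.

## 2. A Shrinking-Tube Update for Regression

The algorithm takes a slack parameter $\eta\in(0,2\gamma)$, step sizes $\lambda_1,\dots,\lambda_T>0$ and slopes $\beta_0,\dots,\beta_T>0$. Write $g_\eta(\theta)=g(\theta)-\eta\theta$. After round $t$, a discrepancy is charged the loss
$$L_t(\delta)=\min_{0\le\tau\le t}\exp\bigl(\beta_\tau(|\delta|-\varepsilon_{\tau,t})\bigr),\tag{5}$$
where the insensitivity parameters are
$$\varepsilon_{0,0}=1,\qquad\varepsilon_{t,t}=\frac{2\lambda_t}{\eta}\quad(t\ge1),\qquad\varepsilon_{\tau,t}=\varepsilon_{\tau,t-1}-\frac{g_\eta(\beta_\tau\lambda_t)}{\beta_\tau}\quad(\tau<t).$$
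Up to a factor of two, each term in Eq. (5) is a rescaled $\varepsilon$-insensitive exp-loss of Dekel et al. Every round opens a new tube and updates the widths of the old ones, which are allowed to become negative. Each example is charged by the tube most favorable to it. An example that has fallen behind is therefore handled by an old loss with a gentle slope.

The weight of an example with discrepancy $\delta$ is
$$w_t(\delta)=\begin{cases}0&\text{if }|\delta|<\lambda_t/\eta,\\ L_{t-1}(\delta)\,e^{g(\beta_\tau\lambda_t)}\sinh(\beta_\tau\lambda_t)&\text{otherwise,}\end{cases}\tag{6}$$
where $\tau$ is the first index that attains the minimum in $L_{t-1}(\delta)$. Figure 1 gives the pseudo-code.

> **Input:** training set; edge $\gamma$; slack $\eta$; steps $\lambda_1,\dots,\lambda_T$; slopes $\beta_0,\dots,\beta_T$
>
> **Initialize:** $\delta_{0,i}=-y_i$ for $1\le i\le m$
>
> **Iterate:** for $t=1,\dots,T$
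>
> 1. Set $z_{t,i}=-\mathrm{sign}(\delta_{t-1,i})$, with $\mathrm{sign}(0)=1$, and $w_{t,i}=w_t(\delta_{t-1,i})$.
> 2. Receive $h_t$ satisfying Eq. (2).
> 3. Set $\delta_{t,i}=\delta_{t-1,i}+\lambda_th_t(\mathbf x_i)$.
>
> **Output:** $f=\sum_t\lambda_th_t$

*Figure 1: The shrinking-tube algorithm.*

**Theorem 1** *The algorithm of Figure 1 guarantees $\frac1m\sum_iL_T(\delta_{T,i})\le T+1$. Consequently, $\mathrm{Tail}(u)\le(T+1)/L_T(u)$ for all $u\ge0$.*

The theorem rests on an inequality for a single example. We state it for vectors, as this will be needed in Section 6.

**Lemma 2** *Let $\delta,h$ be vectors in a Euclidean space with $|h|\le1$. Let $\xi=-h\cdot\delta/|\delta|$, with $\xi=0$ if $\delta=0$. Then*
$$L_t(\delta+\lambda_th)\;\le\;L_{t-1}(\delta)+1-w_t(\delta)\,(\xi-2\gamma).$$

**Proof** If $|\delta|<\lambda_t/\eta$, then $|\delta+\lambda_th|\le\varepsilon_{t,t}$. The left side is then at most $1$, and $w_t(\delta)=0$.

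Otherwise, the inequality $\sqrt{x^2+d}\le x+d/(2x)$ gives
$$|\delta+\lambda_th|\le|\delta|-\lambda_t\xi+\frac{\lambda_t^2}{2|\delta|}\le|\delta|-\lambda_t\xi+\eta\lambda_t .$$
Let $\tau$ be the index in Eq. (6) and put $\theta=\beta_\tau\lambda_t$. Bounding $L_t$ by its term of index $\tau$, we get
$$L_t(\delta+\lambda_th)\le L_{t-1}(\delta)\,e^{-\theta\xi+\eta\theta+g_\eta(\theta)}=L_{t-1}(\delta)\,e^{g(\theta)}e^{-\theta\xi}.$$
Since $|\xi|\le1$, convexity gives
$$e^{-\theta\xi}\le\cosh\theta-\xi\sinh\theta=e^{-g(\theta)}-(\xi-2\gamma)\sinh\theta .$$
Substituting this bound proves the claim. ∎

**Proof of Theorem 1** Initially $L_0(\delta_{0,i})\le1$, because $|y_i|\le1$. Sum the inequality of Lemma 2 over the examples. Whenever $w_{t,i}>0$ we have $\xi=z_{t,i}h_t(\mathbf x_i)$, so by Eq. (2) the weighted terms contribute at most zero. The mean loss therefore grows by at most $1$ per round. The second claim is Markov's inequality, since $L_T$ increases with $|\delta|$. ∎

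## 3. Step Sizes

We let the steps decrease, and spend about $b(s)/\kappa$ rounds per unit of logarithmic scale.

**Theorem 3** *Let $b:[0,D]\to[0,B]$ be a profile, let $H=B+\log D$, and let $D\to\infty$. The parameters of Figure 1 can be chosen so that all $\lambda_t\le1$,*
$$\kappa T\le\int_0^Db(s)\,ds+D\log D+o(DH),$$
*and $L_T(e^{-s})\ge(T+1)e^{b(s)}$ for all $s\in[0,D]$. With these parameters the algorithm guarantees, for every $m$, that $b$ is met.*

**Proof** Fix $\eta\in(0,2\gamma)$. Let $\theta_\eta$ be the positive zero of $g_\eta$, so that $g_\eta\ge0$ on $[0,\theta_\eta]$. Put
$$W=\lceil\eta^{-2}\rceil,\qquad\kappa_\eta=\eta\sum_{l=1}^Wg_\eta(\theta_\eta e^{-l\eta}).$$
As $\eta\to0$ we have $\theta_\eta\to\bar\theta$. Since $g_\eta(\theta)\le2\gamma\theta$, dominated convergence gives $\kappa_\eta\to\int_0^\infty g(\bar\theta e^{-s})\,ds=\kappa$.

Let $a(s)=b(s)+\log D+2\eta H$ on $[0,D]$, and extend it by $a(0)$ to the left and by $a(D)$ to the right. Then $a$ is non-increasing and $a\le3H$. For integers $j$ put $s_j=j\eta-\log(3/\eta)$, and let $J$ be the least integer with $s_{J-W}\ge D$.

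The schedule consists of phases $j=1,\dots,J$. Phase $j$ lasts $n_j=\lceil\eta\,a(s_{j-W})/\kappa_\eta\rceil$ rounds, on each of which
$$\beta_t=3He^{s_j}=\eta He^{j\eta},\qquad\lambda_t=\theta_\eta/\beta_t .$$
We set $\beta_0=\eta H$ and regard the index $\tau=0$ as phase $0$. For large $D$ all steps are at most $1$. Comparing $\sum_jn_j$ with an integral of the monotone function $a$ gives
$$T\le\frac1{\kappa_\eta}\Bigl(\int_0^Db(s)\,ds+D\log D+2\eta DH\Bigr)+O_\eta(D+H).\tag{7}$$
In particular $T+1=O_\eta(DH)$, so $T+1\le De^{\eta H}$ for large $D$.

Now fix $s\in[0,D]$ and an index $\tau$ in phase $j$. The logarithm of the corresponding term of $L_T(e^{-s})$ is
$$\beta_\tau e^{-s}+\sum_{t>\tau}g_\eta(\beta_\tau\lambda_t)-\beta_\tau\varepsilon_{\tau,\tau}.$$
All summands in the middle are non-negative, since $\beta_\tau\lambda_t\le\theta_\eta$. The product $\beta_\tau\varepsilon_{\tau,\tau}$ equals $\eta H$ if $\tau=0$ and $2\theta_\eta/\eta$ otherwise, so it is at most $\eta H$ for large $D$.

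If $s\le s_j$, then $\beta_\tau e^{-s}\ge3H\ge a(s)$. If $s>s_j$, then $j<J-W$, so the phases $j+1,\dots,j+W$ all exist. Each of them lasts at least $\eta\,a(s)/\kappa_\eta$ rounds, and hence
$$\sum_{t>\tau}g_\eta(\beta_\tau\lambda_t)\ge\frac{\eta\,a(s)}{\kappa_\eta}\sum_{l=1}^Wg_\eta(\theta_\eta e^{-l\eta})=a(s).$$
It follows that
$$L_T(e^{-s})\ge e^{a(s)-\eta H}=De^{\eta H}e^{b(s)}\ge(T+1)e^{b(s)},$$
and Theorem 1 shows that $b$ is met. Finally, $D+H=o(DH)$ and $\int b+D\log D\le DH$. As $\eta$ can be arbitrarily small, Eq. (7) gives the bound on $T$. ∎

## 4. A Game with a Single Example

Suppose that the weak learner flips each label independently with probability $p$. The booster can then bias the values that the hypotheses take on an example, but it cannot dictate them.

Call a random sequence $h_1,\dots,h_T\in\{\pm1\}$ *steered* if $\Pr(h_t=1\mid h_1,\dots,h_{t-1})$ always lies in $[p,1-p]$. These are the sources of Santha and Vazirani (1986). For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_T)\in\mathbb R^T$ define
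$$\pi_\gamma(\boldsymbol\lambda,u)=\inf\;\Pr\Bigl(\Bigl|\delta_0+\sum_{t=1}^T\lambda_th_t\Bigr|>u\Bigr),$$
where the infimum is over all steered sequences and all real $\delta_0$ with $|\delta_0|\ge\frac12$. We assume nothing about the size or the order of the coefficients.

**Theorem 4** *Let $\boldsymbol\lambda\in\mathbb R^T$.*

*(i) Let $D,B\to\infty$ and let $b:[0,D]\to[0,B]$ be a profile. If $\pi_\gamma(\boldsymbol\lambda,e^{-s})\le e^{-b(s)}$ for all $s\in[0,D]$, then*
$$\kappa T\ge\int_0^Db(s)\,ds-o(DB).$$

*(ii) Let $\varepsilon\to0$ and $0<\alpha<p$. If $\pi_\gamma(\boldsymbol\lambda,\varepsilon)\le\alpha$, then*
$$\kappa T\ge(1-o(1))\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}\alpha .$$

Negating some of the $h_t$ keeps a sequence steered, so we may assume that all $\lambda_t\ge0$. Write $\delta_t=\delta_0+\sum_{r\le t}\lambda_rh_r$ and $A_t=\sum_{t<r\le T}\lambda_r$. With $g_+=\max\{g,0\}$, define for $\beta>0$
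$$G(\beta)=\sum_tg_+(\beta\lambda_t),\qquad V(\beta)=-\sum_t(\beta\lambda_t)^2g''(\beta\lambda_t),\qquad\Gamma(\beta)=G(\beta)+4\sqrt{V(\beta)} .$$
The function $\psi(\theta)=g(\theta)-\theta g'(\theta)$ has derivative $-\theta g''(\theta)$, and it increases from $0$ to $\log(1/p)$ on $[0,\infty)$. Substituting $\theta=\beta\lambda_t$ in each term with $\lambda_t\neq0$ therefore gives
$$\int_0^\infty G(\beta)\,\frac{d\beta}\beta\le\kappa T,\qquad\int_0^\infty V(\beta)\,\frac{d\beta}\beta\le T\log\frac1p .\tag{8}$$
These bounds do not depend on $\boldsymbol\lambda$, and they are the source of the area law. The next lemma shows that $\Gamma(\beta)$ limits the protection that the coefficients can give at scale $1/\beta$.

**Lemma 5** *There is a constant $c=c(\gamma)>0$ with the following property. Suppose that $\beta u\ge1$ and $\beta/2\ge\Gamma(\beta)+\beta u+2$. Let $\sigma$ be the least $t\ge0$ with $\beta A_t\le1$. Then there is a time $\tau\in\{0,\dots,\sigma\}$, determined by $\boldsymbol\lambda,\beta,u$, such that*
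$$\beta A_{\tau+1}\le c\,(\Gamma(\beta)+\beta u),\tag{9}$$
*and, for every steered sequence and every $|\delta_0|\ge\frac12$,*
$$\Pr\bigl(|\delta_\sigma|>u+1/\beta\;\big|\;h_1,\dots,h_\tau\bigr)\ge e^{-\Gamma(\beta)-\beta u-c}.\tag{10}$$

We prove the lemma in Appendix A, by Cramér's change of measure. Usually one fixes a sum and looks for the right tilt. Here we fix the tilt $\beta$ and look for the right window of rounds. Note that the event in Eq. (10) forces $|\delta_T|>u$, because $A_\sigma\le1/\beta$.

**Proof of Theorem 4** In case (i) put $H=B$. In case (ii) put $D=\log(1/\varepsilon)$ and $H=\log(D/\alpha)$. In both cases $D,H\to\infty$, and we may assume that $\kappa T\le DH$.

Fix $\eta\in(0,\frac12)$, and let $I=[\log(6/\eta),D]$ and $\beta(s)=\eta He^s$. By Eq. (8) and the Cauchy–Schwarz inequality,
$$\int_I\Gamma(\beta(s))\,ds\le\kappa T+4\sqrt{TD\log(1/p)}=\kappa T+o(DH).\tag{11}$$
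For large $H$, Lemma 5 applies to $\beta=\beta(s)$ and $u=e^{-s}$ whenever $s\in I$ and $\Gamma(\beta(s))\le H$. Indeed, $\beta u=\eta H$ and $\beta/2\ge3H$.

*Part (i).* For each $s\in I$, either $\Gamma(\beta(s))>H\ge b(s)$ or Eq. (10) holds. In both cases $\Gamma(\beta(s))\ge b(s)-\eta H-c$. Integrating over $I$ and using Eq. (11), we obtain
$$\kappa T+o(DH)\ge\int_0^Db(s)\,ds-H\log(6/\eta)-D(\eta H+c).$$
Since $\eta$ is arbitrary, part (i) follows.

*Part (ii).* We first claim that $\lambda_t\le A_t+\varepsilon$ for every $t\ge1$. With probability at least $p$ we have $h_t=\mathrm{sign}(\delta_{t-1})$, and then $|\delta_T|\ge\lambda_t-A_t$. The claim thus follows from $\alpha<p$. It implies that $A_\tau\le2A_{\tau+1}+\varepsilon$ for all $\tau$.

Call $s\in I$ *cheap* if $\Gamma(\beta(s))\le(1-2\eta)H$. For a cheap $s$, Lemma 5 supplies times $\tau_s\le\sigma_s$ and an event that is determined at time $\sigma_s$ and forces $|\delta_T|>\varepsilon$. Given any history up to time $\tau_s$, this event has probability at least
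$$e^{-(1-\eta)H-c}=(\alpha/D)\,e^{\eta H-c}.$$
By Eq. (9) and the claim, $\beta(s)A_{\tau_s}\le(2c+1)H$. Put $\Delta=\log((2c+1)H)$. If $s'\le s-\Delta$ is also cheap, then $\beta(s')A_{\tau_s}\le1$, and so $\sigma_{s'}\le\tau_s$. Cheap points at distance at least $\Delta$ thus use successive, disjoint windows of rounds.

Suppose that the cheap points have measure at least $\eta D$. A maximal $\Delta$-separated subset of them has $N\ge\eta D/(2\Delta)$ elements. Conditioning on one window after another gives
$$1-\alpha\le\exp\bigl(-N(\alpha/D)e^{\eta H-c}\bigr).$$
Since $-\log(1-\alpha)\le2\alpha$, we get $\eta e^{\eta H-c}\le4\Delta$, which is false for large $H$. The cheap points therefore have measure less than $\eta D$, and Eq. (11) gives
$$\kappa T+o(DH)\ge(1-2\eta)H\,\bigl((1-\eta)D-\log(6/\eta)\bigr).$$
Letting $\eta$ tend to zero proves part (ii). ∎

## 5. Optimal Rates

We can now state the main result. Call a sample *spread* if at least a quarter of its targets lie in $[\frac12,1]$ and at least a quarter lie in $[-1,-\frac12]$. Evenly spaced targets are an example. The lower bounds in this section hold on every spread sample, even if the weak learner must return binary hypotheses.

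**Theorem 6 (Area law)** *Let $D,B\to\infty$ with $\log D=o(B)$, and let $m\ge e^B$. For every profile $b:[0,D]\to[0,B]$, the least number of rounds in which a booster can guarantee that $b$ is met is*
$$\frac1\kappa\int_0^Db(s)\,ds+o(DB).$$

Two issues separate this statement from Theorem 4. The weak learner must satisfy Eq. (2) on every round, and the booster may choose its coefficients after seeing the hypotheses. The following lemma, also proved in Appendix A, handles both.

**Lemma 7** *Let $\gamma<\gamma'<\frac12$. There is a constant $C=C(\gamma,\gamma')$ with the following property. For every $T\ge1$, every spread sample and every booster, a weak learner can answer with binary hypotheses satisfying Eq. (2) in such a way that every regressor of the form (1) has*
$$\pi_{\gamma'}(\boldsymbol\lambda,u)\le8\,\mathrm{Tail}(u)+\frac{CT^2\log m}m\qquad\text{for all }u\ge0 .$$

**Proof of Theorem 6** The upper bound is Theorem 3, since $D\log D=o(DB)$.

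For the lower bound, suppose that a booster guarantees $b$ in $T$ rounds. We may assume that $\kappa T\le DB$. Fix $\gamma'>\gamma$ and play the weak learner of Lemma 7. Since $(\log m)/m\le Be^{-B}$, the coefficients chosen by the booster satisfy
$$\pi_{\gamma'}(\boldsymbol\lambda,e^{-s})\le(8+CT^2B)\,e^{-b(s)}\qquad(0\le s\le D).$$
The number $r=\log(8+CT^2B)$ is $o(B)$. Theorem 4(i), applied with edge $\gamma'$ to the profile $\max\{b-r,0\}$, gives $\kappa(\gamma')T\ge\int b-o(DB)$. The integral in Eq. (3) is continuous in $\gamma$, so we may let $\gamma'$ decrease to $\gamma$. ∎

The area law yields the optimal rate for a general symmetric loss. Write $\log_+x=\log\max\{x,1\}$.

**Corollary 8** *(i) Let $D,B,m$ be as in Theorem 6 and let $\alpha=e^{-B}$. Let $L:[0,\infty)\to[0,1]$ be non-decreasing, with $L(e^{-D})\le\alpha/2$. The least number of rounds in which $\frac1m\sum_iL(|\delta_i|)\le\alpha$ can be guaranteed is*
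$$\frac1\kappa\int_0^D\log_+\frac{L(e^{-s})}\alpha\,ds+o(DB).$$

*(ii) Fix $k>0$, and let $T\to\infty$ with $\log m\ge2\sqrt{k\kappa T}$. The minimax value of $\frac1m\sum_i|\delta_i|^k$ after $T$ rounds is*
$$\exp\Bigl(-(1+o(1))\sqrt{2k\kappa T}\Bigr).$$

**Proof** *Part (i).* The integrand is a profile, which we denote by $b$. By Markov's inequality, a regressor with mean loss at most $\alpha$ meets $b$. The lower bound thus follows from Theorem 6.

For the upper bound, set $b(s)=B$ for $s<0$ and apply Theorem 3 to the profile $b(s-1)+\log(2D+4)$. This change adds only $o(DB)$ to the area. The mean loss is at most
$$L(e^{-D})+\mathrm{Tail}(1)+\sum_{j=1}^{\lceil D\rceil}L(e^{-(j-1)})\,\mathrm{Tail}\bigl(e^{-\min\{j,D\}}\bigr).$$
The first term is at most $\alpha/2$. There are at most $D+2$ other terms, and each is at most $\alpha/(2D+4)$.

*Part (ii).* Apply part (i) with $L(u)=\min\{1,u^k\}$ and $D=(B+\log2)/k$. The integral equals $B^2/(2k)$. Fix a small $\eta>0$ and let $T$ be large.

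For $B=(1+\eta)\sqrt{2k\kappa T}$, which is at most $\log m$, a mean loss of $e^{-B}$ cannot be guaranteed in $T$ rounds. Since $u^k\ge L(u)$, this gives the lower bound.

For $B=(1-\eta)\sqrt{2k\kappa T}$, the algorithm of Figure 1 guarantees a mean loss of at most $e^{-B}$ within $T$ rounds. Its steps are at most $1$, so $|\delta_i|^k\le(1+T)^kL(|\delta_i|)$. The factor $(1+T)^k$ is $e^{o(\sqrt T)}$, which gives the upper bound. ∎

For a single tube we can also treat a constant fraction of exceptions, as well as no exceptions at all.

**Theorem 9** *Let $\varepsilon\to0$ with $\log\log(1/\varepsilon)=o(\log m)$, and let $0\le\alpha\le p/10$. The least number of rounds in which $\mathrm{Tail}(\varepsilon)\le\alpha$ can be guaranteed is given by Eq. (4). For $\alpha=0$ it equals $(1+o(1))\log m\,\log(1/\varepsilon)/\kappa$.*

**Proof** Put $D=\log(1/\varepsilon)$ and $\alpha_1=\max\{\alpha,1/m\}$. Theorem 3 with the constant profile $\log(2/\alpha_1)$ gives $\mathrm{Tail}(\varepsilon)\le\alpha_1/2$ within the stated number of rounds. Since $\mathrm{Tail}(\varepsilon)$ is a multiple of $1/m$, it is then at most $\alpha$.

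For the lower bound we may assume that $\kappa T\le D\log(Dm)$, so that $T=m^{o(1)}$. Choose $\gamma'>\gamma$ with $\frac12-\gamma'>0.9p$. Lemma 7 gives $\pi_{\gamma'}(\boldsymbol\lambda,\varepsilon)\le\alpha_2$, where
$$\alpha_2=8\alpha+CT^2(\log m)/m=8\alpha+m^{-1+o(1)}.$$
Eventually $\alpha_2<\frac12-\gamma'$, and $\log(1/\alpha_2)\ge(1-o(1))\log(1/\alpha_1)-\log16$. Theorem 4(ii) now gives $\kappa(\gamma')T\ge(1-o(1))D\log(D/\alpha_1)$. It remains to let $\gamma'$ decrease to $\gamma$. ∎

Our algorithm is told the desired accuracy in advance. Gradient boosting (Friedman, 2001) and the sequential updates of Dekel et al., run with a fixed loss, are not. They are *stagewise without a horizon*: they add one term per round, never revise a coefficient, and do not depend on $T$. No such method comes close to the optimal rate.

**Proposition 10** *Suppose that a stagewise booster without a horizon guarantees, for all $m$ and $t$, that the mean absolute discrepancy after round $t$ is at most $e_t$. Then $\sum_te_t=\infty$. In particular, for no $a>2$ does it guarantee a mean squared error of $O(t^{-a})$ uniformly in $m$.*

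**Proof** Suppose that the sum is finite, and choose $N\ge1$ with $\sum_{t>N}(e_{t-1}+e_t)<\frac14$. Fix $\gamma'>\gamma$, put $p'=\frac12-\gamma'$, and play the weak learner of Lemma 7 for $T>N$ rounds.

The hypotheses are binary, so $|\lambda_t|\le e_{t-1}+e_t$ for $t\ge2$. Hence $\sum_{t>N}|\lambda_t|<\frac14$. Under any sequence steered with edge $\gamma'$, with probability at least $(p')^N$ none of the first $N$ steps decreases the absolute discrepancy. Therefore $\pi_{\gamma'}(\boldsymbol\lambda,\frac14)\ge(p')^N$.

For large $m$, Lemma 7 gives $\mathrm{Tail}(\frac14)\ge(p')^N/9$. Thus $e_T\ge(p')^N/36$ for every $T>N$, a contradiction. The last claim follows from the Cauchy–Schwarz inequality. ∎

## 6. From Boosting to Stochastic Gradient Descent

Let $F$ be a convex function on $\mathbb R^n$ with a minimizer $\boldsymbol\mu^\star$ in the unit ball. Assume that $F$ is *sharp*, meaning that
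$$F(\boldsymbol\mu)-F(\boldsymbol\mu^\star)\ge2\gamma\,|\boldsymbol\mu-\boldsymbol\mu^\star|\qquad\text{for all }\boldsymbol\mu .$$
An oracle answers each query with a random vector of norm at most $1$, whose conditional mean is a subgradient at the query point. Xu et al. (2017) and Davis et al. (2024) showed that geometrically decaying steps solve such problems, with a prescribed probability, in a number of queries polylogarithmic in $1/\varepsilon$.

Call a method *linear* if it makes $T$ arbitrary adaptive queries and outputs a combination of the answers with predetermined scalar coefficients. This class contains unprojected stochastic gradient descent from the origin, with any fixed schedule of steps, momentum, averaging and restarts.

**Theorem 11** *Consider linear methods in the worst case over the problems above, in all dimensions. The optimal value of $\mathbb E F(\hat{\boldsymbol\mu})-F(\boldsymbol\mu^\star)$ after $T$ queries is*
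$$\exp\bigl(-(1+o(1))\sqrt{2\kappa T}\bigr).$$
*For $\varepsilon\to0$ and $0<\alpha<p$, the optimal number of queries that ensures $\Pr(|\hat{\boldsymbol\mu}-\boldsymbol\mu^\star|>\varepsilon)\le\alpha$ is*
$$(1+o(1))\,\frac1\kappa\,\log\frac1\varepsilon\,\log\frac{\log(1/\varepsilon)}\alpha .$$
*Both rates are attained by the last iterate of plain stochastic gradient descent.*

**Proof** Start from the origin and use the steps of Theorem 3. Let $\delta_t$ be the difference between the $t$-th iterate and $\boldsymbol\mu^\star$, and let $h_t$ be the negated answer of the oracle. By convexity and sharpness, the variable $\xi$ of Lemma 2 has conditional mean at least $2\gamma$ whenever $\delta_{t-1}\ne0$. Hence $\mathbb EL_T(\delta_T)\le T+1$, and Theorem 3 gives
$$\Pr(|\delta_T|>e^{-s})\le e^{-b(s)}\qquad(0\le s\le D).$$
The constant profile $\log(1/\alpha)$ yields the second upper bound. The first follows as in Corollary 8 with $k=1$, since $F$ is $1$-Lipschitz.

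For the lower bounds take $n=1$ and $F(\mu)=2\gamma|\mu-1|$. Let the oracle return $\mathrm{sign}(\mu-1)$, flipped with probability $p$. Whatever the queries, its answers form a steered sequence, so $\Pr(|\hat\mu-1|>u)\ge\pi_\gamma(\boldsymbol\lambda,u)$. Theorem 4(ii) gives the second lower bound. If $\mathbb E|\hat\mu-1|\le e^{-B}$, then Markov's inequality and Theorem 4(i), with $D=B$ and $b(s)=B-s$, give $\kappa T\ge(\frac12-o(1))B^2$. This is the first lower bound. ∎

Thus no linear method converges linearly in expectation on sharp problems. The lower bound does not cover projections or data-dependent steps.

## 7. Discussion

We have solved, to leading order, the drifting game that loss symmetrization associates with regression. The same function $g$ governs classification and regression, the former through its maximum and the latter through its area. Integrals of a similar kind describe ruin probabilities under state-dependent drift (Asmussen and Nielsen, 1995), a setting that resembles a fixed geometric schedule of steps. The area law adds that no other schedule, labeling rule or refitting of the coefficients does better.

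Like the classical drifting-game bounds, our results concern the training set and a worst-case weak learner of known edge. The upper bounds need Eq. (2) only for the signs of the current discrepancies. Particular classes of base hypotheses may of course allow faster rates. We leave open whether a booster can collect an area of $\sum_t\kappa(\gamma_t)$ without knowing the edges $\gamma_t$ in advance, and what the second order terms are.

## Appendix A. Technical Proofs

**Proof of Lemma 5:** Abbreviate $G=G(\beta)$, $V=V(\beta)$ and $\theta_t=\beta\lambda_t$. Define
$$K=\beta u+2+2\sqrt V,\qquad M_t=-\sum_{t<r\le\sigma}\theta_r\,g'(\theta_r).$$
Let $\tau$ be the largest $t\in\{0,\dots,\sigma\}$ with $M_t\ge K$, and let $\tau=0$ if there is no such $t$. In both cases $M_{\tau+1}<K$, where an empty sum is zero. We also have
$$\beta|\delta_\tau|+M_\tau\ge K.\tag{12}$$
In the first case this is immediate. In the second, $\psi\ge0$ gives $M_0\ge-G$, while $\beta|\delta_0|\ge\beta/2\ge G+K$ by assumption.

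To prove Eq. (9), consider the function $2g_+(\theta)/\theta-g'(\theta)$ on $(0,\infty)$. It is continuous and is at least $\psi(\theta)/\theta>0$. It tends to $2\gamma$ at zero and to $1$ at infinity. It is therefore bounded below by some $c_0>0$ that depends only on $\gamma$. Summing the inequality $c_0\theta\le2g_+(\theta)-\theta g'(\theta)$, we get
$$\beta A_{\tau+1}\le1+\sum_{\tau+1<t\le\sigma}\theta_t\le1+\frac{2G+M_{\tau+1}}{c_0}\le1+\frac{2G+K}{c_0}.$$
Since $\beta u\ge1$, this implies Eq. (9).

To prove Eq. (10), condition on $h_1,\dots,h_\tau$. By symmetry we may assume that $\delta_\tau\ge0$. Generate the rest of the sequence from independent uniform variables $U_t\in[0,1]$, with $h_t=1$ exactly when $U_t$ is at most the conditional probability of that value. Let $\xi_t=1$ if $U_t\le p$, and $\xi_t=-1$ otherwise. The $\xi_t$ are independent and $h_t\ge\xi_t$, so
$$\beta\delta_\sigma\ge\beta|\delta_\tau|+Y,\qquad\text{where }Y=\sum_{\tau<t\le\sigma}\theta_t\xi_t .$$

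Let $P$ be the law of the $\xi_t$. Since $\mathbb Ee^{\theta\xi_t}=e^{-g(\theta)}$, the formula
$$\frac{dQ}{dP}=\exp\Bigl(Y+\sum_{\tau<t\le\sigma}g(\theta_t)\Bigr)=\exp\Bigl(Y-M_\tau+\sum_{\tau<t\le\sigma}\psi(\theta_t)\Bigr)$$
defines a product probability measure. Under $Q$, each $\xi_t$ in the window has mean $-g'(\theta_t)$ and variance $-g''(\theta_t)$. So $Y$ has mean $M_\tau$ and variance at most $V$. By Chebyshev's inequality, the event $E=\{|Y-M_\tau|\le2\sqrt V\}$ has $Q(E)\ge\frac34$.

On $E$, Eq. (12) gives $\beta\delta_\sigma\ge\beta u+2$, so the event in Eq. (10) occurs. Treating the first round of the window separately, we find that
$$\sum_{\tau<t\le\sigma}\psi(\theta_t)\le\log\frac1p+G+M_{\tau+1}\le\log\frac1p+G+K .$$
Hence $dQ/dP\le p^{-1}e^{G+K+2\sqrt V}$ on $E$, and
$$P(E)\ge\tfrac34\,p\,e^{-\Gamma(\beta)-\beta u-2}.$$
This proves Eq. (10). ∎

**Proof of Lemma 7:** We describe a randomized weak learner and show that it succeeds with probability at least $\frac12$. The use of random errors, with heavy examples answered correctly, goes back to the lower bounds for classification (Freund, 1995).

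Put $p'=\frac12-\gamma'$ and $\zeta=\gamma'-\gamma$. On round $t$ the weak learner draws values $\tilde h_{t,i}$ by flipping the labels $z_{t,i}$ independently with probability $p'$. If all weights vanish, it returns these values. Otherwise it normalizes the weights to sum to one, and calls an example *heavy* if its weight exceeds $\zeta^2/T$. It proposes $z_{t,i}$ on the heavy examples and $\tilde h_{t,i}$ on the others. If the proposal violates Eq. (2), it returns the labels themselves instead.

The weighted error of the proposal has conditional mean at most $p'$ and conditional variance at most $\zeta^2/(4T)$. By Chebyshev's inequality, it exceeds $p=p'+\zeta$ with probability at most $1/(4T)$. So with probability at least $\frac34$ all proposals are used. In that case, all but at most $T^2/\zeta^2$ examples have $h_t(\mathbf x_i)=\tilde h_{t,i}$ for every $t$.

Next, fix a set $\mathcal F\subseteq\{1,\dots,m\}\times\{\pm1\}^T$. Let $N(\mathcal F)$ count the indices $i$ with $(i,\tilde h_{1,i},\dots,\tilde h_{T,i})\in\mathcal F$. Let $\pi_i(\mathcal F)$ be the infimum of $\Pr((i,\mathbf h)\in\mathcal F)$ over sequences $\mathbf h$ steered with edge $\gamma'$. Set $\phi_{T,i}(\mathbf h)=1/e$ if $(i,\mathbf h)\in\mathcal F$ and $\phi_{T,i}(\mathbf h)=1$ otherwise. For $\mathbf h\in\{\pm1\}^{t-1}$, define recursively
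$$\phi_{t-1,i}(\mathbf h)=\max_{p'\le r\le1-p'}\bigl(r\,\phi_{t,i}(\mathbf h,1)+(1-r)\,\phi_{t,i}(\mathbf h,-1)\bigr).$$
The maximizers define a steered sequence, so
$$\phi_{0,i}\le1-(1-1/e)\,\pi_i(\mathcal F)\le e^{-\pi_i(\mathcal F)/2}.$$
Given the past and the current labels, the values $\tilde h_{t,i}$ are independent across $i$. Hence $\prod_i\phi_{t,i}(\tilde h_{1,i},\dots,\tilde h_{t,i})$ is a supermartingale, whose final value is $e^{-N(\mathcal F)}$. Markov's inequality gives, for every $x>0$,
$$\Pr\Bigl(N(\mathcal F)<\tfrac12\sum_i\pi_i(\mathcal F)-x\Bigr)\le e^{-x}.\tag{13}$$

We apply this to all sets of the form
$$\mathcal F=\{(i,\mathbf h):|\lambda_0-y_i+\boldsymbol\lambda\cdot\mathbf h|>u\}.$$
Each is cut out by two halfspaces from the at most $m2^T$ points $(y_i,\mathbf h)\in\mathbb R^{T+1}$. A class of VC dimension $d$ cuts at most $(n+1)^d$ subsets from $n$ points (Sauer, 1972), and halfspaces in $\mathbb R^{T+1}$ have VC dimension $T+2$. So there are at most $Z=(m2^T+1)^{2(T+2)}$ such sets. Take $x=\log(4Z)=O(T^2\log m)$. With probability at least $\frac34$, the event in Eq. (13) occurs for none of them.

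Since the sample is spread, for every $\lambda_0$ at least $m/4$ examples satisfy $|\lambda_0-y_i|\ge\frac12$. Each of them has $\pi_i(\mathcal F)\ge\pi_{\gamma'}(\boldsymbol\lambda,u)$. With probability at least $\frac12$ we therefore have, for all $\lambda_0$, $\boldsymbol\lambda$ and $u$ simultaneously,
$$m\,\mathrm{Tail}(u)\ge\frac m8\,\pi_{\gamma'}(\boldsymbol\lambda,u)-x-\frac{T^2}{\zeta^2}.$$
Rearranging gives the lemma. ∎
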